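# REGULARITY AND FIRST-ORDER SUFFICIENT OPTIMALITY CONDITIONS FOR POINTWISE CONSTRAINTS IN $L^p$: THE EXCEPTIONAL EXPONENTS $1,\ 2,\ \infty$

Claude

*Autonomous unpublished manuscript*

## § 1. INTRODUCTION

Let $C$ and $K$ be closed convex sets in real Banach spaces $X$ and $Y$, and let $f:X\to\mathbb R$ and $F:X\to Y$ be continuously differentiable near a feasible point $\bar x$ of the problem

$$(\mathrm I)\quad\begin{cases}\text{minimize } f(x),\\ \text{subject to } F(x)\in K,\ x\in C.\end{cases}$$

For a convex set $D$ and $\bar z\in D$, put $D(\bar z)=\{\lambda(z-\bar z)\mid z\in D,\ \lambda\ge0\}$. The point $\bar x$ is *regular* in the sense of Zowe and Kurcyusz [2] if

$$F'(\bar x)C(\bar x)-K(F(\bar x))=Y. \tag{1.1}$$

The *first-order sufficient condition* requires a number $\beta>0$ with

$$\langle f'(\bar x),x\rangle\ge\beta\|x\|\quad\text{on }L=\{x\in C(\bar x)\mid F'(\bar x)x\in K(F(\bar x))\}. \tag{1.2}$$

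For a cone $K$, Luu [1, Theorem 3.2], extending Maurer and Zowe [3], deduced from (1.1) and (1.2) that $f$ grows at least linearly on the feasible set near $\bar x$. At a regular point, (1.2) is also necessary for such growth (see [4, Section 3.1]).

For equations and finitely many inequalities, the setting of [1, § 4], condition (1.2) forces $L$ to be finite-dimensional, since $L$ cannot contain a line. With infinitely many inequalities, regularity requires many feasible directions, whereas (1.2) requires that they form a narrow cone. We ask: *for pointwise constraints in $L^p$, can both conditions hold with an infinite-dimensional $L$?* To our knowledge this question has not been considered.

Section 2 reduces it to a property of cones. In Section 3 we treat equations together with pointwise convex constraints in finitely many spaces $L^p(\mu;\mathbb R^d)$, where $\mu$ is $\sigma$-finite and $1<p<\infty$. If none of the exponents is $2$, the answer is no. For $C=X$ and $K=L^p_+[0,1]$, examples exist **exactly when $p=1$, $2$ or $\infty$**. These are also the only exponents for which a linear program over $L^p_+[0,1]$ can keep a finite value under all small changes of its cost and right-hand side. (For stability of finite linear programs, see Robinson [5].) Section 4 deals with $n$ active inequalities measured in the $\ell^p$ norm. The best joint condition number for (1.1) and (1.2) is bounded in $n$ for the three exceptional exponents. For every other $p$ its exact order is

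$$\left(\frac{\log n}{\log\log n}\right)^{\max\{1/p,\;1-1/p\}}.$$

The closest earlier results that we know concern linear subspaces. By Rosenthal [7], a subspace of $L^p[0,1]$, $1<p<2$, on which the $L^p$ and $L^1$ norms are equivalent contains no copy of $\ell^p$. For $p=2$ there are large subspaces with equivalent norms [8], [9]. Our hypotheses give an inequality only on a cone, and the obstruction is proved by a direct argument. Our constructions use stable random variables, as in Johnson and Schechtman [10], together with Nikishin's exhaustion argument and the iteration of Rubio de Francia (see [11] for both).

## § 2. A CONDITION NUMBER FOR THE CONSTRAINT CONE

All cones are convex and contain $0$. We write $Q^*$ for the cone of functionals that are non-negative on $Q$, and $B_Z$ for the closed unit ball of $Z$. Let $T:V\to Z$ be a bounded linear operator between Banach spaces. We need the following forms of the open mapping theorem and the multiplier rule of [2].

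(A) If $D\subset Z$ is closed and convex, $\bar z\in D$ and $TV-D(\bar z)=Z$, then $\rho B_Z\subset TB_V-D(\bar z)$ for some $\rho>0$.

(B) If $Q$ is a closed cone and $TV-Q=Z$, then $(T^{-1}Q)^*=T^*Q^*$.

DEFINITION 2.1. *A sharp system over a closed cone $Q\subset Z$ consists of a Banach space $V$, a bounded linear operator $T:V\to Z$ and $\varphi\in V^*$ such that, for some $\rho,\beta>0$,*

$$\rho B_Z\subset TB_V-Q, \tag{2.1}$$

$$\varphi(x)\ge\beta\|x\|\quad\text{whenever }Tx\in Q. \tag{2.2}$$

*If $Q$ is not a linear subspace, we call $\kappa=\|T\|\,\|\varphi\|/(\rho\beta)$ the condition number. Its infimum over all sharp systems is denoted by $\kappa(Q)$, with $\inf\emptyset=\infty$.*

The factor $\|T\|/\rho$ is a condition number of the kind studied by Renegar [6].

LEMMA 2.1. *Assume (1.1) and (1.2), and put $Tx=(x,F'(\bar x)x)$. Then $(X,T,f'(\bar x))$ is a sharp system over the closure $Q$ of $Q_0=C(\bar x)\times K(F(\bar x))$.*

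*Proof.* Given $(x_0,y_0)$, use (1.1) to write $y_0-F'(\bar x)x_0=F'(\bar x)c-k$ with $(c,k)\in Q_0$. Then $T(x_0+c)-(c,k)=(x_0,y_0)$. By (A), inclusion (2.1) holds even with $Q_0$ in place of $Q$.

Hence, for any $x\in X$ and $q\in Q_0$, there is $x'$ with

$$T(x+x')\in q+Q_0\subset Q_0,\qquad \|x'\|\le\|q-Tx\|/\rho. \tag{2.3}$$

Thus $L=T^{-1}Q_0$ is dense in $T^{-1}Q$, and (1.2) gives (2.2). ∎

Consider a sharp system over a cone $Q$ that is not a subspace. Take $s\in Q\setminus(-Q)$ and $x$ with $Tx\in s+Q$. Then $0\ne Tx\in Q$. In particular, $T$ and $\varphi$ are non-zero. In estimates for a given system we normalize $\|T\|=\|\varphi\|=1$. From (2.1),

$$\rho\|g\|\le\|T^*g\|\qquad(g\in Q^*). \tag{2.4}$$

Consequently $\rho\le1$, $\beta\le1$ and $\kappa\ge1$.

LEMMA 2.2. *Suppose that $Q$ is not a subspace. Every normalized sharp system over $Q$ satisfies*

$$\|Tx\|\le\kappa|\varphi(x)|+2\kappa\operatorname{dist}(Tx,Q)\qquad(x\in V). \tag{2.5}$$

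*Moreover, $\kappa(Q^*)\le3\kappa(Q)$.*

*Proof.* For $q\in Q$ choose $x'$ as in (2.3), with $Q_0=Q$. By (2.2), $\beta(\|x\|-\|x'\|)\le\varphi(x)+\|x'\|$. Taking the infimum over $q$ gives (2.5).

For the second assertion, put

$$\widetilde V=\{(g,t)\in Z^*\times\mathbb R\mid T^*g=\rho t\varphi\},\qquad \widetilde T(g,t)=g,\qquad\widetilde\varphi(g,t)=t,$$

with the norm $\max\{\|g\|,|t|\}$. Let $(g,t)\in\widetilde V$ and $g\in Q^*$. Evaluation at a non-zero element of $T^{-1}Q$ shows that $t\ge0$, and (2.4) gives $\|g\|\le t$. So (2.2) holds with constant $1$.

If $\|h\|\le1$, then $\varphi/\beta-T^*h$ is non-negative on $T^{-1}Q$. By (B) it equals $T^*g$ for some $g\in Q^*$, and $\|g\|\le2\kappa$ by (2.4). The element $(h+g,\kappa)$ of $\widetilde V$ has norm at most $3\kappa$, and $h=\widetilde T(h+g,\kappa)-g$. So (2.1) holds with constant $1/(3\kappa)$. ∎

## § 3. THE FIRST-ORDER SUFFICIENT CONDITION FOR POINTWISE CONSTRAINTS

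All measures are $\sigma$-finite. Let $1<p<\infty$ and $L^p=L^p(\Omega,\mu;\mathbb R^d)$, with the Euclidean norm $|\cdot|$ on $\mathbb R^d$. A closed convex set $D\subset L^p$ is called *pointwise* if $1_Ay+1_{\Omega\setminus A}z\in D$ for all $y,z\in D$ and measurable $A$. This covers every constraint of the form "$y(\omega)\in D_\omega$ almost everywhere" with closed convex sets $D_\omega$. A closed cone $P$ is pointwise exactly when $1_AP\subset P$ for all $A$. If $D$ is pointwise, so is the closure of $D(\bar y)$.

Let $P$ be a pointwise cone. Call $A$ *inactive* if $1_AP$ is a linear subspace, that is, if $-1_AP\subset P$. Measurable subsets and countable unions of inactive sets are inactive. Hence there is a largest inactive set, up to null sets, and we call its complement the *active set*. For the constraint $y\ge0$ at $\bar y$, this is the usual set $\{\bar y=0\}$.

Let $n(P)$ be the supremum of the numbers of disjoint non-null subsets of the active set. It is finite exactly when that set is a finite union of atoms. The cone $P^*$ is also pointwise. It has the same active set, because $A$ is inactive exactly when $\langle g,1_Ay\rangle=0$ for all $g\in P^*$ and $y\in P$.

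LEMMA 3.1. *If $A$ is not inactive, there is $s\in1_AP$ with $\|s\|=2$ such that $\|1_Av\|\ge1$ for all $v\in s+P$.*

*Proof.* Otherwise, for each $s\in1_AP$ there is $q\in1_AP$ with $\|s+q\|\le\|s\|/2$. Repeating this gives $q_j\in1_AP$ with $s+q_1+\dots+q_j\to0$. Hence $-s\in P$, and $A$ is inactive. ∎

The next lemma compares the size of a centred random sum with its distance from the cone. We write $a\lesssim b$ when $a\le cb$ with $c$ depending only on the exponents and, in Theorem 3.1, on a type constant. Two-sided estimates are written $a\asymp b$. The $\varepsilon_i$ denote independent random signs.

Given $v_1,\dots,v_n\in P$, let $v_1^*(\omega)\ge\dots\ge v_n^*(\omega)$ be the numbers $|v_i(\omega)|$ in decreasing order, and let $v_i^*=0$ for $i>n$. Put

$$a_j=2^j\int(v^*_{2^j})^p\,d\mu\qquad(j\ge0).$$

Grouping the indices dyadically gives

$$\sum_{j\le k}a_j\le2\int\sum_{i\le2^k}(v_i^*)^p\,d\mu\le2\sum_{i=1}^n\|v_i\|^p. \tag{3.1}$$

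For $k\ge1$ let $\theta=2^{-k}$, and let $\xi_1,\dots,\xi_n$ be independent $\{0,1\}$-valued variables of mean $\theta$. Put $\eta_i=\xi_i-\theta$ and $W_k=\sum_i\eta_iv_i$.

LEMMA 3.2. *Let $1<p<2$ and $\gamma=\min\{1-1/p,\ 1/p-1/2\}$. Then*

$$\theta\sum_{j\le k}a_j\lesssim\mathbb E\|W_k\|^p,\qquad \mathbb E\operatorname{dist}(W_k,P)^p\lesssim\theta\sum_{j\ge0}2^{-\gamma|j-k|}a_j.$$

*Proof.* Let $I(\omega)$ consist of the indices of the $\min\{n,2^k\}$ largest numbers $|v_i(\omega)|$, with ties resolved by the order of the indices.

Fix $\omega$. Symmetrization and Jensen's inequality give

$$2^p\,\mathbb E|W_k|^p\ge\mathbb E\Big|\sum_i\varepsilon_i\eta_iv_i\Big|^p\ge\mathbb E\max_i|\eta_iv_i|^p.$$

For $i\in I(\omega)$, consider the event that $i$ is the only index in $I(\omega)$ with $\xi_i=1$. These events are disjoint. Each has probability at least $\theta(1-\theta)^{2^k-1}\ge\theta/e$, and on it $\eta_i\ge1/2$. Therefore $\theta\sum_{i\le2^k}(v_i^*)^p\lesssim\mathbb E|W_k|^p$. Integration and (3.1) give the first estimate.

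Put $G_i=\{\omega\mid i\in I(\omega)\}$. The function $\sum_i\xi_i1_{G_i}v_i$ belongs to $P$. Subtracting it from $W_k$ leaves

$$U=-\theta\sum_{i\in I(\omega)}v_i+\sum_{i\notin I(\omega)}\eta_iv_i.$$

At each $\omega$, we estimate the second sum by its second moment:

$$\begin{aligned}(\mathbb E|U|^p)^{1/p}&\le\theta\sum_{i\le2^k}v_i^*+\Big(\theta\sum_{i>2^k}(v_i^*)^2\Big)^{1/2}\\&\le\sum_{j\le k}2^{j-k}v^*_{2^j}+\sum_{j\ge k}2^{(j-k)/2}v^*_{2^j}.\end{aligned}$$

Since $\|v^*_{2^j}\|=(2^{-j}a_j)^{1/p}$, Minkowski's inequality yields

$$(\mathbb E\|U\|^p)^{1/p}\le2\theta^{1/p}\sum_j2^{-\gamma|j-k|}a_j^{1/p}.$$

The weights are summable, so Jensen's inequality gives the second estimate. ∎

Recall that a Banach space has *type* $r$ if $\mathbb E\|\sum\varepsilon_iz_i\|^r\le c\sum\|z_i\|^r$ for a constant $c$ and all finite families $(z_i)$. For $1<s<\infty$, the space $L^s$ has type $\min\{s,2\}$. Finite-dimensional spaces have type $2$.

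THEOREM 3.1. *Let $1<p<r\le2$. Let $P\subset L^p$ be a pointwise cone that is not a subspace, and let $Q_1$ be a closed cone in a space $Z_1$ of type $r$, possibly $Z_1=\{0\}$. Give $L^p\times Z_1$ the sum norm. If a sharp system over $P\times Q_1$ has condition number $\kappa$, then $n(P)$ is finite and*

$$\log n(P)\lesssim\kappa^p\log(2\kappa).$$

*Proof.* Take disjoint non-null subsets $A_1,\dots,A_n$ of the active set, and corresponding elements $s_i$ from Lemma 3.1. By (2.1) there are $x_i$ with $\|x_i\|\le2\kappa$ and $Tx_i=(v_i,z_i)$, where $v_i\in s_i+P\subset P$. Since $\|1_{A_i}v_i\|\ge1$, we obtain, using also (3.1),

$$a_0\ge n,\qquad\sum_ja_j\lesssim n\kappa^p. \tag{3.2}$$

Apply (2.5) to $\sum\eta_ix_i$:

$$\|W_k\|\le2\kappa\operatorname{dist}(W_k,P)+2\kappa\Big\|\sum\eta_iz_i\Big\|+\kappa\Big|\sum\eta_i\varphi(x_i)\Big|.$$

We have $\mathbb E|\eta_i|^r\le2\theta$. By symmetrization and the type inequality, the $r$-th moments of the last two sums are $\lesssim\theta n\kappa^r$. Put

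$$\sigma_k=\sum_{j\le k}a_j,\qquad b_k=\sum_j2^{-\gamma|j-k|}a_j.$$

Taking $p$-th moments and using Lemma 3.2, we get

$$\sigma_k\le c\kappa^pb_k+c\kappa^{2p}n(\theta n)^{p/r-1}. \tag{3.3}$$

Let $m=\lfloor\frac12\log_2n\rfloor$, so that $\theta n\ge\sqrt n$ for $1\le k\le m$. If $c\kappa^{2p}n^{(p/r-1)/2}>1/2$, then $\log n\lesssim\log(2\kappa)$, which suffices. Otherwise the last term of (3.3) is at most $n/2\le\sigma_k/2$, and hence $\sigma_k\lesssim\kappa^pb_k$ for $1\le k\le m$.

Put $\Phi_k=b_0+\dots+b_k$. Summing geometric series shows that $\Phi_k\lesssim\sigma_k+b_k$. Thus

$$\Phi_k\le c_1\kappa^p(\Phi_k-\Phi_{k-1})\qquad(1\le k\le m).$$

Iterating and using (3.2), we find

$$n\le\Phi_0\le e^{-m/(c_1\kappa^p)}\Phi_m\lesssim e^{-m/(c_1\kappa^p)}\,n\kappa^p.$$

Hence $m\lesssim\kappa^p\log(2\kappa)$. As $n$ was any finite number not exceeding $n(P)$, the theorem follows. ∎

We say that Problem (I) has *pointwise constraints* if, up to an isomorphism,

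$$X\times Y=Z_0\times\prod_{j=1}^NL^{p_j}(\mu_j;\mathbb R^{d_j}),\qquad C\times K=D_0\times\prod_{j=1}^ND_j.$$

Here $1<p_j<\infty$, the sets $D_1,\dots,D_N$ are pointwise, and $D_0$ is a closed affine subspace of an arbitrary Banach space $Z_0$. The first factor accounts for free variables and equations. A finite-dimensional convex constraint corresponds to a one-point measure space. Let $\bar z_j$ be the components of $(\bar x,F(\bar x))$, and let $\Omega_j$ be the active set of the closure of $D_j(\bar z_j)$.

THEOREM 3.2. *Let Problem (I) have pointwise constraints, and let $\bar x$ satisfy (1.1) and (1.2).*

*a) If $p_j\ne2$, then $\Omega_j$ is a finite union of atoms.*

*b) If every $\Omega_j$ with $p_j=2$ is purely atomic, then all the $\Omega_j$ are finite unions of atoms and $L$ is finite-dimensional. In particular, this holds if no $p_j$ equals $2$.*

*Proof.* The cone of Lemma 2.1 is the product of a closed subspace, which absorbs $D_0$ and all inactive parts, and of pointwise cones $P_j\subset L^{p_j}(\Omega_j)$. Let $V$ consist of those $x\in X$ for which the first component of $Tx$ lies in that subspace. Then $L\subset V$. Restricting to $V$ and discarding the first component gives a sharp system over $Q=\prod P_j$.

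Existence of a sharp system is unaffected by equivalent norms. It is also unaffected by adding unconstrained coordinates on which $T$ vanishes. We may therefore assume that all $d_j$ are equal, and merge factors with the same exponent by taking the disjoint union of their measure spaces.

a) Call $j$ infinite if $n(P_j)=\infty$. The other factors are finite-dimensional. Suppose that the least exponent $p$ of an infinite index is below $2$. Merge the infinite factors with this exponent. The product of the remaining spaces has type $r$ for some $r>p$, which contradicts Theorem 3.1.

If an infinite index has $p_j>2$, Lemma 2.2 provides a sharp system over $\prod P_j^*$. The active sets are unchanged and the exponents are replaced by their conjugates, so the same contradiction arises.

b) By a) and an equivalent renorming, $Q$ is a pointwise cone in $L^2$ over a purely atomic measure, with all atoms active. Suppose that there are infinitely many atoms $A_i$. By Lemma 3.1 and (2.1), there is a bounded sequence $x_i$ with $v_i=Tx_i\in Q$ and $\|1_{A_i}v_i\|\ge1$.

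Pass to a subsequence along which $(v_i,\varphi(x_i))$ converges weakly to some $(v,t)$. This limit belongs to the norm closure of the subspace $\{(Tx,\varphi(x))\mid x\in V\}$. Hence (2.5) gives

$$\|v_i-v\|\le\kappa|\varphi(x_i)-t|+2\kappa\operatorname{dist}(v_i-v,Q).$$

If $A$ is a finite union of atoms, then $1_{A^c}v_i\in Q$, so

$$\operatorname{dist}(v_i-v,Q)\le\|1_A(v_i-v)\|+\|1_{A^c}v\|.$$

The first term tends to $0$, and the second can be made arbitrarily small. Thus $v_i\to v$ in norm. This is impossible, because $\|1_{A_i}v_i\|\ge1$ while $\|1_{A_i}v\|\to0$.

So $Q$ lies in a finite-dimensional space. By (2.2), applied to $\pm x$, the operator $T$ is injective on $V$. Hence $\dim V<\infty$. ∎

*Remark 3.1.* Regularity cannot be omitted. For any $p$, take $C=X=\mathbb R\times L^p[0,1]$ and minimize $t$ subject to $t+u\ge0$ and $t-u\ge0$ in $L^p$. At the origin, (1.2) holds on the infinite-dimensional cone $L=\{|u|\le t\}$.

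We next show that the exceptional exponents do occur.

THEOREM 3.3. *Let $L^1(\mu)$ be separable and infinite-dimensional, and let $1\le p\le\infty$. The following statements are equivalent.*

*(i) Some Problem (I) with $C=X$, $Y=L^p(\mu)$ and $K=L^p_+(\mu)$ has a point that satisfies (1.1) and (1.2) with an infinite-dimensional $L$.*

*(ii) There are a Banach space $V$ and a bounded linear operator $T:V\to L^p(\mu)$ such that*

$$\inf\{\varphi(x)\mid Tx+b\ge0\}$$

*is finite for all $(b,\varphi)$ in a non-empty open subset of $L^p(\mu)\times V^*$.*

*(iii) Either $p\in\{1,\infty\}$, or $p=2$ and $\mu$ is not purely atomic.*

*Proof.* Theorem 3.2 shows that (i) implies (iii).

Assume (iii). We construct a sharp system over $L^p_+(\mu)$ with $\dim V=\infty$. For $p=1$, take $V=L^1$, the identity operator and $\varphi(x)=\int x\,d\mu$. For $p=\infty$, take disjoint non-null sets $A_i$ and put

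$$V=\mathbb R\times c_0,\qquad T(t,u)=t+\sum_iu_i(1_{A_{2i}}-1_{A_{2i+1}}),\qquad\varphi(t,u)=t.$$

Now let $p=2$. By the isomorphism theorem for separable non-atomic measure algebras, $L^2(\mu)$ is lattice isometric to $H\oplus L^2[0,1]\oplus L^2[0,1]$, where $H$ is its atomic part. Put $V=H\oplus L^2[0,1]$. Let $S:V\to L^2[0,1]$ be the linear isometry taking an orthonormal basis to independent standard Gaussian variables. Then $\|Sx\|_{L^1}=\sqrt{2/\pi}\,\|x\|$. For $x=(w,u)$, define

$$Tx=\big(w,\ u+\tfrac12Sx,\ u-\tfrac12Sx\big),\qquad\varphi(x)=\int_0^1u.$$

If $Tx\ge0$, then $u\ge\frac12|Sx|$, so $\varphi(x)\ge\|x\|/\sqrt{2\pi}$. Given $y=(y_0,y_1,y_2)$, the contraction principle provides a solution of

$$x=\big(y_0,\ \max\{y_1,y_2\}+\tfrac12|Sx|\big).$$

It satisfies $Tx\ge y$ and $\|x\|\le2\|y\|$. This proves (2.1).

In all three cases, (i) holds with $X=V$, $F=T$, $f=\varphi$ and $\bar x=0$. Indeed, $L$ spans $V$: if $Tx'\ge|Tx|$, then $x'$ and $x+x'$ lie in $L$.

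To obtain (ii), take any $b$ and choose $x_0$ with $Tx_0\ge|b|$. Then $x_0$ is feasible, and every feasible $x$ satisfies $T(x+x_0)\ge0$. Hence $\psi(x)\ge-\psi(x_0)$ whenever $\|\psi-\varphi\|<\beta$.

Finally, assume (ii) with $1<p<\infty$. Fix $(b,\varphi)$ in the open set, and let $M$ be the corresponding feasible set. The function $\psi\mapsto\sup_M(\psi-\varphi)$ is convex, lower semicontinuous and finite near $0\in V^*$. It is therefore bounded above near $0$. This means that $\varphi(x)\ge\beta\|x\|-a$ on $M$ for some $a,\beta>0$. On $C=X=V\times\mathbb R$, put

$$F(x,t)=(Tx+tb,\ t),\qquad K=L^p_+\times\mathbb R_+,\qquad f(x,t)=\varphi(x)+(a+\beta)t.$$

Then $f(x,t)\ge\beta(\|x\|+t)$ if $F(x,t)\in K$ and $t>0$. The case $t=0$ follows by adding small multiples of $(x_0,1)$ with $x_0\in M$.

Given $(y,\tau)$, take $t>\max\{\tau,0\}$ so large that some $x$ is feasible for $b-y/t$. Then $F(tx,t)-(y,\tau)\in K$. Thus the origin satisfies (1.1) and (1.2), and the whole measure space is active. Theorem 3.2 now gives (iii). ∎

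## § 4. THE CONDITION NUMBER FOR FINITELY MANY INEQUALITIES

Consider the problem

$$(\mathrm{II})\quad\begin{cases}\text{minimize } f_0(x),\\ \text{subject to } F(x)=0,\ f_i(x)\le0\ \ (i=1,\dots,n),\end{cases}$$

at a point $\bar x$ where all inequalities are active. Conditions (1.1) and (1.2) give a sharp system over $\mathbb R^n_+$, with $V=\ker F'(\bar x)$, $Tx=(-\langle f_i'(\bar x),x\rangle)_{i=1}^n$ and $\varphi=f_0'(\bar x)|_V$. Every sharp system over $\mathbb R^n_+$ arises in this way.

Let $\kappa_p(n)$ be the value of $\kappa(\mathbb R^n_+)$ for the $\ell^p$ norm. Rescaling the norm does not change this value. In this section, therefore, $\|\cdot\|_p$ refers to the uniform probability measure $\nu$ on the coordinates.

We need an embedding of the kind given in [10], with an additional bound for exponents slightly above $p$.

LEMMA 4.1. *Let $1<p<2$. There is an integer $l$ such that, for every $m$, some linear map $S:\mathbb R^m\to\mathbb R^{lm}$ satisfies*

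$$\|Sx\|_1\asymp\|x\|_p,\qquad\|Sx\|_{p+\delta}\lesssim\delta^{-1/p}\|x\|_{p+\delta}\quad\Big(0<\delta\le\frac{2-p}2\Big).$$

*The constants depend only on $p$.*

*Proof.* Let $\zeta$ be a standard symmetric $p$-stable variable. Choose $0<\alpha<\alpha'$ with $\mathbb P(\alpha\le|\zeta|<\alpha')\ge0.99$. Let $S_0$ be an $lm\times m$ matrix of independent copies of $m^{-1/p}\zeta$. Each coordinate of $S_0x$ is distributed as $\|x\|_p\zeta$.

We use the Vapnik–Chervonenkis theorem in the following form [12, Section 8.3]. For $N$ independent, identically distributed points of $\mathbb R^m$, the expected supremum over half-spaces of the absolute difference between empirical and true probability is at most $c\sqrt{(m+1)/N}$, with $c$ absolute. The indicator of the set of rows $a$ with $\alpha\|x\|_p\le|\langle a,x\rangle|<\alpha'\|x\|_p$ is a signed sum of four indicators of half-spaces. So, for a large fixed $l$, there is a realization of $S_0$ with

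$$\nu\{\alpha\|x\|_p\le|S_0x|<\alpha'\|x\|_p\}\ge0.98\qquad\text{for all }x\ne0. \tag{4.1}$$

Next comes Nikishin's argument. Put $\Lambda=50\alpha'$ and fix $u\in\{p,2\}$. Call a non-empty set $J$ of rows *bad* if some $x$ satisfies $\|x\|_u^u\le\nu(J)$ and $|S_0x|>\Lambda$ on $J$. Take a maximal disjoint family of bad sets $J_j$, with corresponding vectors $x_j$, and let $x=\sum\varepsilon_jx_j$.

Since $u\le2$, we have $\mathbb E\|x\|_u^u\le\sum\|x_j\|_u^u\le1$. As $p\le u$, this gives $\mathbb P(\|x\|_p>50)\le0.02$. At each point of $J_j$, reversing $\varepsilon_j$ shows that $|S_0x|>\Lambda$ with probability at least $1/2$. Hence, by (4.1),

$$\tfrac12\,\nu\Big(\bigcup_jJ_j\Big)\le\mathbb E\,\nu\{|S_0x|>\Lambda\}\le0.04.$$

For both values of $u$, replace the rows in these unions by zero, and call the resulting matrix $S$. The changed rows have measure at most $0.16$, so (4.1) gives $\|Sx\|_1\ge0.82\,\alpha\|x\|_p$. By maximality, no set $\{|Sx|>\Lambda\}$ is bad. By homogeneity,

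$$\nu\{|Sx|>t\}\le(\Lambda\|x\|_u/t)^u\qquad(t>0,\ u=p,2).$$

The case $u=p$ gives $\|Sx\|_1\lesssim\|x\|_p$. For $p<s<2$, split $x$ at height $t$ and integrate against $st^{s-1}dt$, as in the Marcinkiewicz theorem:

$$\|Sx\|_s^s\le s\left(\frac{(2\Lambda)^p}{s-p}+\frac{(2\Lambda)^2}{2-s}\right)\|x\|_s^s.$$

It remains to take $s=p+\delta$ and to note that $\delta^{-1/s}\le\delta^{-1/p}$. ∎

THEOREM 4.1. *We have $\kappa_1(n)=\kappa_\infty(n)=1$ and $\sup_n\kappa_2(n)<\infty$. For $1<p<\infty$, $p\ne2$, and $n\ge3$,*

$$\kappa_p(n)\asymp\left(\frac{\log n}{\log\log n}\right)^{\max\{1/p,\;1-1/p\}},$$

*with constants depending only on $p$.*

*Proof.* For $p=1$, use the identity operator and the mean of the coordinates. The system $V=\mathbb R$, $Tt=(t,\dots,t)$, $\varphi(t)=t$ settles $p=\infty$. It also shows that $\kappa_p(n)$ is always finite, so only large $n$ matter. By Lemma 2.2, the values for conjugate exponents differ by a factor of at most $3$. It is thus enough to treat $1<p\le2$.

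Let $1<p<2$. Theorem 3.1 gives $\log n\lesssim\kappa^p\log(2\kappa)$ for every sharp system. Hence either $\kappa>\log n$ or $\log n\lesssim\kappa^p\log\log n$. Both cases yield the lower bound.

For the upper bound, put $m=\lfloor n/(2l)\rfloor$. Write the map of Lemma 4.1 as $Sx=(S_1x,\dots,S_lx)$ with $S_jx\in\mathbb R^m$. Let $Rx=\max_j|S_jx|$, taken coordinatewise. For every $u\ge1$,

$$\|Sx\|_u\le\|Rx\|_u\le l\|Sx\|_u,\qquad|Rx-Rx'|\le R(x-x').$$

Put $s=p+\delta$, where $0<\delta\le(2-p)/2$. By Lemma 4.1 we can choose $\lambda\asymp\delta^{1/p}$ such that $\lambda\|Rx\|_s\le\frac12\|x\|_s$ for all $x$.

Let $Tx\in\mathbb R^n$ list the $2lm$ numbers $x_i\pm\lambda(S_jx)_i$, some of them twice so as to obtain $n$ entries. On $V=\mathbb R^m$, define

$$\varphi(x)=\frac1{\lambda m}\sum_{i=1}^mx_i,\qquad\|x\|_V=\max\{\|Tx\|_p,\ |\varphi(x)|\}.$$

This is a norm because $T$ is injective, and $\|T\|,\|\varphi\|\le1$. If $Tx\ge0$, then $x\ge\lambda Rx$, and therefore

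$$\|Tx\|_p\lesssim\|x\|_p\lesssim\|Rx\|_1\le\varphi(x). \tag{4.2}$$

So (2.2) holds with $1/\beta\lesssim1$.

Let $y\in\mathbb R^n$ with $\|y\|_p\le1$. Let $z_i$ be the largest modulus of the entries of $y$ that correspond to the index $i$. Then $\|z\|_p^p\le n/m\lesssim1$. By the contraction principle in $\|\cdot\|_s$, the equation $x=z+\lambda Rx$ has a solution. It satisfies $Tx\ge|y|$ and

$$\|x\|_p\le\|x\|_s\le2\|z\|_s\le2m^{1/p-1/s}\|z\|_p\lesssim m^\delta.$$

By (4.2) and Lemma 4.1,

$$\|x\|_V\lesssim\varphi(x)=\lambda^{-1}\|z\|_1+\|Rx\|_1\lesssim\delta^{-1/p}+m^\delta.$$

Thus (2.1) holds, and $\kappa_p(n)\lesssim\delta^{-1/p}+n^\delta$. Choose $\delta=\log\log n/(2\log n)$. Then $n^\delta=\sqrt{\log n}\lesssim\delta^{-1/p}$, since $p<2$. This is the upper bound.

For $p=2$, by [8], [9] there are a fixed $l$ and linear maps $S:\mathbb R^m\to\mathbb R^{lm}$ with $\|Sx\|_2=\|x\|_2\lesssim\|Sx\|_1$. The same construction, with $s=2$ and $\lambda=1/(2l)$, gives $\kappa_2(n)\lesssim1$. ∎

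## REFERENCES

[1] D. V. Luu, *Regularity and sufficient optimality conditions for some classes of mathematical programming problems*, Acta Math. Vietnamica 13 (1988), No. 2.

[2] J. Zowe and S. Kurcyusz, *Regularity and stability for the mathematical programming problem in Banach spaces*, Appl. Math. Optim. 5 (1979), 49–62.

[3] H. Maurer and J. Zowe, *First and second-order necessary and sufficient optimality conditions for infinite-dimensional programming problems*, Math. Programming 16 (1979), 98–110.

[4] J. F. Bonnans and A. Shapiro, *Perturbation analysis of optimization problems*, Springer, New York 2000.

[5] S. M. Robinson, *A characterization of stability in linear programming*, Oper. Res. 25 (1977), 435–447.

[6] J. Renegar, *Linear programming, complexity theory and elementary functional analysis*, Math. Programming 70 (1995), 279–351.

[7] H. P. Rosenthal, *On subspaces of $L^p$*, Ann. of Math. 97 (1973), 344–373.

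[8] B. S. Kashin, *Diameters of some finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977), 334–351 (in Russian).

[9] T. Figiel, J. Lindenstrauss and V. D. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Math. 139 (1977), 53–94.

[10] W. B. Johnson and G. Schechtman, *Embedding $\ell_p^m$ into $\ell_1^n$*, Acta Math. 149 (1982), 71–85.

[11] J. García-Cuerva and J. L. Rubio de Francia, *Weighted norm inequalities and related topics*, North-Holland, Amsterdam 1985.

[12] R. Vershynin, *High-dimensional probability*, Cambridge University Press, Cambridge 2018.
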